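# A row-action realization of column sweeps and of the Extended Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $m\times n$ matrix which is not stored, but whose rows can be generated on request, in any order. We prove that any prescribed sequence of $p$ relaxed column projections, with relaxation parameters bounded away from 2, can be reproduced from the rows alone, with error at most $\varepsilon$ times the norm of the starting vector. The algorithm is randomized and is analysed in exact arithmetic. It stores $O(m+n)$ numbers and generates an expected $O((m+p\log^2m)\log(m/\varepsilon))$ rows, whatever the rank and conditioning of the matrix. For $n\le m$, a column sweep therefore costs polylogarithmically many passes, although listing the columns in comparable storage can require order $n$ passes. As a consequence, the Extended Kaczmarz algorithm for inconsistent least squares problems can be run without column access, with the same limit and almost the same iterates. A weaker bound is proved for sweeps with coordinatewise constraints.

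**MS Classification:** 65F10, 65F20, 68W20

**Key words and phrases:** extended Kaczmarz algorithm, row-action methods, column-action methods, inconsistent least squares problems, row sampling, iterative refinement

## 1 Introduction

Algebraic image reconstruction leads to least squares problems

$$\|Ax-b\|=\min! \tag{1}$$

in which the $m\times n$ matrix $A$ is often too large to be kept in memory. Its $i$-th row $A_i$ can be recomputed by tracing one ray through the image, whereas its $j$-th column $A^j$ involves all the rays. We shall count *row generations*, that is, requests for a row of our choice. The cost of $m$ generations will be called a *pass*.

The Kaczmarz Extended algorithm (KE) of Popa [11, 12] solves (1) for inconsistent and rank-deficient problems. Each of its iterations contains a *column sweep*, which performs

$$y\leftarrow y-\frac{\langle y,A^j\rangle}{\|A^j\|^2}A^j \tag{2}$$

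for all the columns in turn. In [13], Popa pointed out that a row-generated matrix readily supplies $Ax$ and $A^Ty$, but not the sweep (2). He replaced the sweep by a Conjugate Gradient step. In his experiment the hybrid was about ten times faster, while KE still gave the better image.

The randomized version of KE [16] also needs columns, and this continues to be regarded as a basic limitation of the family (see [15]). Several methods reach a solution of (1) from the rows alone, by strong underrelaxation [4], tail averaging [7] or variance reduction [8, 15]. Like the hybrid of [13], they produce different iterates. This matters in reconstruction, where the iteration is stopped early and the iterate itself is the result.

The best earlier way known to us of keeping the iterates is to unroll the recurrence with Gram matrices, as done by Devarakonda, Fountoulakis, Demmel and Mahoney [5] to save communication. With storage $O(m+n)$ it treats $O(\sqrt{m+n})$ columns per pass. A sweep then takes about $\sqrt n$ passes when $m$ and $n$ are comparable.

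We show that, for $n\le m$, an expected $O(\log^2m\,\log(m/\varepsilon))$ passes suffice to reproduce a sweep with error $\varepsilon\|y\|$, in storage $O(m+n)$. This holds for every matrix without zero columns and every prescribed column order. Up to logarithmic factors, a column sweep thus requires no more row generations than the product $Ax$.

The algorithm combines known devices: the triangular form of a sweep [2], recursive halving of a triangular matrix (see e.g. [9]), sampled matrix products [6], and correction by exact residuals as in [8]. General variance reduction bounds for nonsymmetric problems [10] grow with the condition number of the operator, which for our triangular matrix can be of order $n$. We instead follow the whole second moment matrix of the error, as is customary for systems with multiplicative noise [1]. The new ingredient is a seminorm in which this matrix contracts, with no dependence on conditioning (Lemmas 2 and 4).

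Section 2 recalls KE and shows that extracting the columns is indeed expensive. Section 3 contains the algorithm and the main result, Theorem 3. Section 4 applies it to KE, and section 5 treats constrained sweeps.

## 2 The Extended Kaczmarz algorithm and column recursions

We write $\|\cdot\|$ for the euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The orthogonal projection onto a subspace $S$ is $P_S$, and $x_{LS}$ is the minimal norm solution of (1). We suppose $m\ge2$. Our algorithms use exact arithmetic, and their storage is counted in numbers.

Let $\varphi_j$ be the map (2), and put

$$f_i(\beta;x)=x-\frac{\langle x,A_i\rangle-\beta_i}{\|A_i\|^2}A_i .$$

The row sweep is linear in $(\beta,x)$, so $(f_1\circ\dots\circ f_m)(\beta;x)=Qx+F\beta$ for certain matrices $Q$ and $F$.

**Algorithm KE.** Let $x^0\in\mathbb R^n$, $y^0=b$; for $k=0,1,\dots$ do

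$$y^{k+1}=(\varphi_1\circ\dots\circ\varphi_n)(y^k),\qquad x^{k+1}=(f_1\circ\dots\circ f_m)(b-y^{k+1};x^k). \tag{3}$$

**Theorem 1** ([14, 12]) *If $A$ has no zero row or column, then*

$$\rho=\|(\varphi_1\circ\dots\circ\varphi_n)P_{R(A)}\|<1,\qquad \|QP_{R(A^T)}\|<1,$$

*and the KE iterates converge to $x^\infty=P_{N(A)}(x^0)+x_{LS}$.*

The following counting argument, in the manner of Borodin and Cook [3], confirms the observation of [13] on the cost of obtaining columns.

**Proposition 1** *Let the entries of $A$ be independent and uniform on a set of $2^B$ numbers, $B\ge1$. Consider a possibly randomized procedure with at most $S$ bits of working storage, the current row included, which always writes $A^1,\dots,A^n$, in this order, to a write-only output. Its expected number of row generations is at least*

$$\frac{3m}{8}\Big\lfloor\frac nk\Big\rfloor,\qquad k=\Big\lceil\frac{2(S+2)}{mB}\Big\rceil .$$

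**Proof.** Form $\lfloor n/k\rfloor$ groups of $k$ consecutive columns. The phase of a group lasts from the completion of the preceding group to its own completion. Fix the entries outside one group and the fresh random bits used in its phase.

The output of this phase is determined by the initial storage and by the $k$ group entries of each row generated. Hence at most $2^{S+mkB/2}\le 2^{mkB}/4$ values of the group can be written with at most $m/2$ generations. With probability at least $3/4$ the phase needs more. Summing over the phases completes the proof. ∎

For $n\le m$ and $S=O((m+n)B)$, the bound has order $mn$ as $n$ grows. We must therefore compute the sweep without listing its columns.

We shall treat a more general recursion than (2). Let $j_1,\dots,j_p$ be prescribed indices of nonzero columns, with repetitions allowed. Let $0<\mu\le1$ and

$$w_t=\sqrt{\omega_t}\,\frac{A^{j_t}}{\|A^{j_t}\|},\qquad 0<\omega_t\le2-\mu . \tag{4}$$

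Given $y_0^*=y_0\in\mathbb R^m$ and $c\in\mathbb R^p$, define

$$z_t^*=\langle w_t,y^*_{t-1}\rangle-c_t,\qquad y_t^*=y_{t-1}^*-z_t^*w_t,\qquad t=1,\dots,p. \tag{5}$$

The sweep (2) corresponds to $\omega_t=1$, $\mu=1$, $c=0$.

Put $W=[w_1,\dots,w_p]$. One preliminary pass gives all the column norms. After that, the $i$-th row of $W$ is obtained from $A_i$. Let $L$ be the strictly lower triangular part of $W^TW$. Then (5) is equivalent to

$$Mz^*=g,\qquad M=I+L,\qquad g=W^Ty_0-c . \tag{6}$$

Since $\|L\|\le\|W^TW\|_F\le\|W\|_F^2\le2p$, we have $\|M\|\le3p$.

For any $z\in\mathbb R^p$ put $y_t=y_0-\sum_{l\le t}z_lw_l$. The residual $r=g-Mz$ has the components

$$r_t=\langle w_t,y_{t-1}\rangle-c_t-z_t. \tag{7}$$

**Remark 1** *When $z$ is known, $r$ and $y_p$ can be computed in one pass. Start with $r=-c-z$. For each row $i$, set $\sigma=(y_0)_i$, and then for $t=1,\dots,p$ perform*

$$r_t\leftarrow r_t+W_{it}\sigma,\qquad \sigma\leftarrow\sigma-W_{it}z_t .$$

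*The final value of $\sigma$ is $(y_p)_i$.*

## 3 The sampled substitution algorithm

Split $\{1,\dots,p\}$ recursively until only singletons remain. An interval $J$ is split into its first $\lceil|J|/2\rceil$ elements $J^-$ and the rest $J^+$. Let $\mathcal J$ be the family of intervals which are split. Every index belongs to at most

$$h=\lceil\log_2p\rceil$$

of them. For each $t<p$, exactly one interval $J(t)\in\mathcal J$ is split between $t$ and $t+1$.

For an interval $J$, let $E_J$ be the coordinate projection of $\mathbb R^p$ onto $J$, and put $W_J=WE_J$. For $J\in\mathcal J$, let $u_{Ji},v_{Ji}\in\mathbb R^p$ be the $i$-th rows of $W_{J^-}$ and $W_{J^+}$, written as column vectors. Any two indices are separated by exactly one split, so

$$L=\sum_{J\in\mathcal J}G_J,\qquad G_J=W_{J^+}^TW_{J^-}=\sum_{i=1}^m v_{Ji}u_{Ji}^T . \tag{8}$$

Fix $s>0$. For each $J\in\mathcal J$ we draw $\ell_J$ independent row indices $i_1,\dots,i_{\ell_J}$ with probabilities $\pi_{Ji}$, where

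$$\ell_J=\lceil s\|W_J\|_F^2\rceil,\qquad \pi_{Ji}=\frac{\|u_{Ji}\|^2+\|v_{Ji}\|^2}{\|W_J\|_F^2}. \tag{9}$$

Different intervals use independent samples. We define

$$\tilde G_J=\sum_{l=1}^{\ell_J}\frac{v_{Ji_l}u_{Ji_l}^T}{\ell_J\,\pi_{Ji_l}},\qquad \tilde L=\sum_{J\in\mathcal J}\tilde G_J .$$

Then $\mathbb E\tilde G_J=G_J$, and the total number of samples satisfies

$$\sum_{J\in\mathcal J}\ell_J\le p+sh\|W\|_F^2 . \tag{10}$$

All the samples can be drawn in one pass. For each $J$, sort $\ell_J$ independent uniform points of $(0,1)$, and assign them to the rows as the partial sums of $\pi_{Ji}$ pass them. Only the row indices are stored.

**Algorithm SS (Sampled Substitution).** Let $z^0=0$; for $k=0,1,\dots$ do

1. Compute $r^k=g-Mz^k$ as in Remark 1, and draw fresh samples (9).
2. Set $d=r^k$. For $t=1,\dots,p-1$, and for each sample $i$ of $J=J(t)$, generate the $i$-th row and perform
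$$d\leftarrow d-\frac{\langle u_{Ji},d\rangle}{\ell_J\pi_{Ji}}\,v_{Ji}. \tag{11}$$
3. Set $z^{k+1}=z^k+d$.

The updates for $J(t)$ read only components with index at most $t$, and change only components with index greater than $t$. The components which are read have therefore reached their final values. It follows that the final vector $d$ satisfies

$$(I+\tilde L)d=r^k, \tag{12}$$

and that it has the following property.

**(C)** For each $t$, the components $d_1,\dots,d_t$ are determined by the earlier iterations and by the current samples for $J(1),\dots,J(t-1)$.

For fixed $k$, all the random vectors below take finitely many values, so their moments are finite. We begin with two deterministic estimates.

**Lemma 1** *For every $z\in\mathbb R^p$,*

$$\mu\|z\|^2+\|Wz\|^2\le2\langle Mz,z\rangle , \tag{13}$$

*with equality if $\mu=1$ and all $\omega_t=1$. Suppose that $e,\eta\in\mathbb R^p$ satisfy $e_t(Me)_t\le e_t\eta_t$ for all $t$, as happens when $Me=\eta$. Then*

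$$\|e\|\le\frac2\mu\|\eta\|,\qquad \max_t\Big\|\sum_{l\le t}e_lw_l\Big\|\le\frac{\|\eta\|}{\sqrt\mu}. \tag{14}$$

**Proof.** The identity $M+M^T=W^TW+\operatorname{diag}(2-\omega_t)$ gives (13).

Let $e'=E_{\{1,\dots,t\}}e$. Since $M$ is lower triangular, the first $t$ hypotheses add up to $\langle Me',e'\rangle\le\langle e',\eta\rangle$. Hence

$$\mu\|e'\|^2+\|We'\|^2\le2\|e'\|\,\|\eta\|\le\mu\|e'\|^2+\|\eta\|^2/\mu .$$

Both estimates in (14) follow. ∎

**Lemma 2** *For every interval $J\subset\{1,\dots,p\}$,*

$$\|M^{-1}W_J^T\|\le\frac2{\sqrt\mu},\qquad\|W_JM^{-1}\|\le\frac2{\sqrt\mu}. \tag{15}$$

**Proof.** Let $Mz=W_J^Ty$. The vector $z$ vanishes before $J$. Write $z=z'+z''$, with $z'$ supported in $J$ and $z''$ supported after $J$.

By triangularity, $\langle Mz',z'\rangle=\langle Mz,z'\rangle=\langle y,Wz'\rangle$. Thus (13) gives

$$\mu\|z'\|^2+\|Wz'\|^2\le2\|y\|\,\|Wz'\|.$$

In particular $\|Wz'\|\le2\|y\|$, so the left side is at most $4\|y\|^2$.

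Next, $0=\langle Mz,z''\rangle=\langle Wz',Wz''\rangle+\langle Mz'',z''\rangle$. Using (13) again, we get

$$\mu\|z''\|^2\le-2\langle Wz',Wz''\rangle-\|Wz''\|^2\le\|Wz'\|^2 .$$

Therefore $\mu\|z\|^2\le\mu\|z'\|^2+\|Wz'\|^2\le4\|y\|^2$, which is the first estimate.

After reversing the order of the indices, $M^T$ is the matrix (6) for the vectors $w_p,\dots,w_1$. Reversal preserves intervals, so the first estimate also holds for $M^T$. Transposing it gives the second. ∎

Let $\Lambda$ be the set of pairs $(J,i)$ for which both $u_{Ji}$ and $v_{Ji}$ are nonzero. In sums over $\Lambda$ we write simply $u$ and $v$.

**Lemma 3** *Let the random vector $d$ have property (C), and put $\eta=(\tilde L-L)d$. Then $\eta$ has conditional mean zero given the earlier iterations, and*

$$\mathbb E\,\eta\eta^T\preceq\frac1s\sum_\Lambda\frac{\mathbb E\langle u,d\rangle^2}{\|u\|^2+\|v\|^2}\,vv^T . \tag{16}$$

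**Proof.** We have $\eta=\sum_{t<p}\xi_t$, with $\xi_t=(\tilde G_{J(t)}-G_{J(t)})d$. Only $d_1,\dots,d_t$ enter $\xi_t$.

Condition on the earlier iterations and on the samples for $J(1),\dots,J(t-1)$. By (C), these components are then fixed, as are $\xi_1,\dots,\xi_{t-1}$. For $J=J(t)$, the vector $\xi_t$ is a centered average of $\ell_J$ independent, identically distributed vectors. Its conditional mean is zero, and its conditional second moment is at most

$$\sum_{i:\,(J,i)\in\Lambda}\frac{\langle u_{Ji},d\rangle^2}{\ell_J\pi_{Ji}}\,v_{Ji}v_{Ji}^T$$

in the order $\preceq$. The $\xi_t$ are thus martingale differences, so $\mathbb E\,\eta\eta^T=\sum_t\mathbb E\,\xi_t\xi_t^T$. Finally, $\ell_J\pi_{Ji}\ge s(\|u_{Ji}\|^2+\|v_{Ji}\|^2)$ by (9). ∎

For a symmetric $p\times p$ matrix $X$ we define

$$[X]=\Big(\sum_\Lambda\frac{(u^TXu)^2}{\|u\|^2}\Big)^{1/2},\qquad
\Psi(X)=M^{-1}\Big(\sum_\Lambda\frac{u^TXu}{\|u\|\,\|v\|}\,vv^T\Big)M^{-T}. \tag{17}$$

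The function $[\,\cdot\,]$ is a seminorm, and $0\preceq X\preceq X'$ implies $[X]\le[X']$. The linear map $\Psi$ describes how sampling errors propagate through the substitution. The next lemma is the central estimate.

**Lemma 4** *With $\gamma=2\sqrt{h/\mu}$, every symmetric $X$ satisfies*

$$[X]\le\gamma\|MX\|_F,\qquad\|M\Psi(X)\|_F\le\gamma[X]. \tag{18}$$

*In particular, $[\Psi(X)]\le\gamma^2[X]$.*

**Proof.** Since $u=u_{Ji}$ is supported in $J^-$, we have $|u^TXu|\le\|u^TXE_{J^-}\|\,\|u\|$. Summing over $i$ and $J$, and using the second estimate in (15), we obtain

$$[X]^2\le\sum_{J\in\mathcal J}\|W_{J^-}M^{-1}\,MXE_{J^-}\|_F^2\le\frac4\mu\sum_{J\in\mathcal J}\|MXE_{J^-}\|_F^2\le\frac{4h}\mu\|MX\|_F^2 .$$

The last step holds because each column of $MX$ is counted at most $h$ times.

For the second inequality, let $D_J$ be the diagonal $m\times m$ matrix whose $i$-th entry is $u_{Ji}^TXu_{Ji}/(\|u_{Ji}\|\|v_{Ji}\|)$ if $(J,i)\in\Lambda$, and zero otherwise. By (17),

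$$(M\Psi(X))^T=\sum_{J\in\mathcal J}M^{-1}W_{J^+}^TD_JW_{J^+}.$$

The term with index $J$ has nonzero columns only in $J^+$. Each column of the sum therefore receives at most $h$ contributions. The Cauchy–Schwarz inequality in each column, followed by the first estimate in (15), gives

$$\|M\Psi(X)\|_F^2\le h\sum_{J\in\mathcal J}\|M^{-1}W_{J^+}^TD_JW_{J^+}\|_F^2\le\frac{4h}\mu\sum_{J\in\mathcal J}\|D_JW_{J^+}\|_F^2=\gamma^2[X]^2 .$$

This completes the proof. ∎

**Theorem 2** *Assume (4), and let $p\ge2$, $s>4h/\mu$ and $q=2h/(s\mu-2h)$. Then the iterates of SS satisfy, for all $k\ge1$, $\mathbb Ez^k=z^*$ and*

$$\mathbb E\big(\mu\|z^k-z^*\|^2+\|W(z^k-z^*)\|^2\big)\le2\sqrt p\;q^k\,\|g\|\,\|z^*\|. \tag{19}$$

*In particular, $s=6h/\mu$ gives $q=1/2$.*

**Proof.** Put $e^k=z^*-z^k$ and $C_k=\mathbb E\,e^k(e^k)^T$. By (12),

$$Me^k=r^k=Md+\eta,\qquad\eta=(\tilde L-L)d.$$

Hence $e^{k+1}=e^k-d=M^{-1}\eta$. By Lemma 3, $e^{k+1}$ has conditional mean zero given $e^k$. This proves $\mathbb Ez^{k+1}=z^*$. Since $d=e^k-e^{k+1}$, it also gives

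$$\mathbb E\,dd^T=C_k+C_{k+1}.$$

From (16) and $\|u\|^2+\|v\|^2\ge2\|u\|\|v\|$ we now obtain

$$C_{k+1}\preceq\frac1{2s}\Psi(C_k+C_{k+1}). \tag{20}$$

Let $\theta=\gamma^2/(2s)=2h/(s\mu)<1/2$. Then $q=\theta/(1-\theta)$ and $\theta(1+q)=q$. Lemma 4 and (20) yield

$$[C_{k+1}]\le\theta\big([C_k]+[C_{k+1}]\big),$$

that is, $[C_{k+1}]\le q[C_k]$. Moreover $MC_0=g(z^*)^T$, so $[C_0]\le\gamma\|g\|\|z^*\|$ by (18).

The symmetric part of $M$ is positive definite, so $X\mapsto\operatorname{tr}(MX)$ is monotone on symmetric matrices. Using (20), the inequality $\operatorname{tr}Z\le\sqrt p\,\|Z\|_F$ and (18), we get

$$\mathbb E\langle Me^{k+1},e^{k+1}\rangle=\operatorname{tr}(MC_{k+1})\le\frac{\sqrt p\,\gamma}{2s}(1+q)[C_k]\le\sqrt p\;q^{k+1}\|g\|\|z^*\| .$$

Together with (13), this proves (19). ∎

To keep the storage linear, we apply SS to segments of the column sequence. Put $\lambda=\lceil\log_2m\rceil$.

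**Algorithm CSR (Column Steps by Rows).** Let $\tau=\mu\varepsilon/2$. Divide the $p$ steps into consecutive segments of length $p_0=\lceil\mu m/\lambda^2\rceil$, the last one possibly shorter. For each segment, in order, do

1. Apply SS to the segment, starting from the current vector $y$. Use $s=6h/\mu$, with the value of $h$ belonging to this segment.
2. Stop at the first $k$ for which
$$\|r^k\|\le\tau\|z^k\|. \tag{21}$$
3. Output $z^k$ and update $y$ as in Remark 1.

The data $j_t,\omega_t,c_t$ are read one segment at a time. A segment of length one is solved exactly in one iteration, without samples.

**Theorem 3** *Let $A$ be any real $m\times n$ matrix, let the recursion (4)–(5) be prescribed, and let $0<\varepsilon\le1/2$. The algorithm CSR terminates with probability one and stores $O(m+n)$ numbers. Its expected number of row generations is*

$$O\Big(\Big(m+\frac{p\log^2m}{\mu}\Big)\log\frac m{\mu\varepsilon}\Big), \tag{22}$$

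*with an absolute constant. Whenever it terminates, its output $z$ and the vectors $y_t=y_0-\sum_{l\le t}z_lw_l$ satisfy*

$$\|z-z^*\|\le\varepsilon\|z\|\le2\varepsilon\|z^*\|,\qquad\max_{t\le p}\|y_t-y_t^*\|\le\varepsilon\sqrt\mu\,\|z^*\|. \tag{23}$$

*If $c=0$, the last bound is at most $\varepsilon\|y_0\|$, independently of $p$.*

**Proof.** *Accuracy.* Each segment starts from the vector produced by its predecessors. By (7), the residual $r$ of the whole system (6) is therefore the concatenation of the segment residuals. Squaring and adding (21) gives

$$\|r\|\le\tau\|z\|. \tag{24}$$

Apply (14) with $e=z^*-z$ and $\eta=r$. The first estimate gives $\|e\|\le\varepsilon\|z\|$, whence $\|z\|\le2\|z^*\|$. The second gives the rest of (23). If $c=0$, then (13) implies

$$\mu\|z^*\|^2\le2\langle y_0,Wz^*\rangle-\|Wz^*\|^2\le\|y_0\|^2 .$$

This part of the proof is valid for any division into segments.

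*Cost of one iteration.* If $p_0=1$ there are no samples. Otherwise $p_0\le2\mu m/\lambda^2$, $p_0\le m$ and $h\le\lambda$. By (10), the number of samples is at most

$$p_0+12h^2p_0/\mu\le25m .$$

An iteration of SS thus needs $O(m)$ row generations and $O(m+n)$ storage.

*Number of iterations.* Condition on the preceding segments, and consider a segment of length $p'\ge2$. In this paragraph $M,g,z^*,e^k$ refer to that segment. If $z^*=0$, then (21) holds at once. Otherwise, (19) and $\|g\|\le3p'\|z^*\|$ show that the iteration, continued without stopping, satisfies

$$\mathbb E\|e^k\|^2\le6\mu^{-1}(p')^{3/2}\,2^{-k}\|z^*\|^2 .$$

The test (21) holds as soon as

$$\|e^k\|\le\frac{\tau\|z^*\|}{6p'}, \tag{25}$$

because then $\|r^k\|\le3p'\|e^k\|\le\tau\|z^*\|/2\le\tau\|z^k\|$. By Markov's inequality, the probability of not having stopped by iteration $k\ge1$ is at most $216\,m^{7/2}\mu^{-1}\tau^{-2}2^{-k}$. The expected number of iterations is therefore $O(\log(m/(\mu\varepsilon)))$.

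There are at most $1+p\lambda^2/(\mu m)$ segments, and (22) follows. ∎

**Remark 2** *Suppose that the rows of $A$ have at most $\nu$ nonzero entries and that no column occurs twice in a segment. Then CSR uses $O(\nu\log m)$ operations per row generation, on average over the run. Indeed, each entry contributes to at most $h$ sampling probabilities, and Remark 1 and (11) involve only nonzero entries.*

**Remark 3** *For tall matrices the logarithmic overhead can disappear. Suppose that $m\ge n^{1+a}$ and $\varepsilon\ge n^{-a'}$, for fixed $a,a'>0$ and large $n$. Treat the sweep (2) as one segment, with $s=m/(nh)$. There are then at most $m+n$ samples per iteration, and $q=O(n^{-a}\log^2n)$. The argument leading to (25) gives a bounded expected number of passes.*

The roles of rows and columns can be exchanged. Apply Theorem 3 to $A^T$, with $w_t=\sqrt{\omega_t}A_{i_t}/\|A_{i_t}\|$ and $c_t=\sqrt{\omega_t}\,b_{i_t}/\|A_{i_t}\|$.

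**Corollary 1** *Suppose that $n\ge2$ and that only the columns of $A$ can be generated. Any $p$ prescribed Kaczmarz steps for $Ax=b$, on nonzero rows and with $0<\omega_t\le2-\mu$, can be reproduced with the accuracy (23) in storage $O(m+n)$. The expected number of column generations is given by (22), with $n$ in place of $m$. The system need not be consistent.*

## 4 The Extended Kaczmarz algorithm by rows

We can now remove the column access from (3).

**Algorithm KER.** Let $x^0\in\mathbb R^n$, $y^0=b$; for $k=0,1,\dots$ do

1. Obtain $y^{k+1}$ by applying CSR to $y^k$ and the columns $A^n,\dots,A^1$, with $\omega_t=1$, $\mu=1$, $c=0$ and a fixed tolerance $\varepsilon$.
2. Set $x^{k+1}=(f_1\circ\dots\circ f_m)(b-y^{k+1};x^k)$.

The tolerance does not have to decrease with $k$, nor to depend on the conditioning of $A$.

**Theorem 4** *Let $A$ have no zero row or column, and let $0<\varepsilon<1/3$. KER stores $O(m+n)$ numbers and uses an expected $O((m+n\log^2m)\log(m/\varepsilon))$ row generations per iteration. With probability one, the following statements hold for all $k$.*

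*(i) The KE iterates $x^k_{KE},y^k_{KE}$ with the same initial data satisfy*

$$\|y^k-y_{KE}^k\|\le\varepsilon\|b\|,\qquad\|x^k-x^k_{KE}\|\le\frac{\varepsilon\sqrt k\,\|b\|}{\min_i\|A_i\|}. \tag{26}$$

*(ii) Define $\rho_\varepsilon\in[0,1)$ by $1-\rho_\varepsilon^2=(1-3\varepsilon)(1-\rho^2)$, and put $\alpha=\max\{\rho_\varepsilon,\|QP_{R(A^T)}\|\}<1$. Then*

$$\|y^k-P_{N(A^T)}(b)\|\le\rho_\varepsilon^k\|b\|,\qquad\|x^k-x^\infty\|\le\alpha^k\big(\|x^0-x^\infty\|+k\|F\|\,\|b\|\big). \tag{27}$$

*In particular, $x^k$ converges to $P_{N(A)}(x^0)+x_{LS}$.*

**Proof.** The cost is given by Theorem 3.

(i) The first $k$ column sweeps form one recursion (5) of length $kn$, divided into segments which all satisfy (21). The accuracy part of Theorem 3 gives the first estimate.

Decomposing along $A_i$ and its orthogonal complement, we see that

$$\|f_i(\beta;x)-f_i(\beta';x')\|^2\le\|x-x'\|^2+\frac{(\beta_i-\beta_i')^2}{\|A_i\|^2}.$$

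Each row sweep therefore increases $\|x^k-x^k_{KE}\|^2$ by at most $\varepsilon^2\|b\|^2/\min_i\|A_i\|^2$. This gives the second estimate.

(ii) Let $z$ be the output of CSR started at $y^k$, and let $z^*$ be the exact coefficients for the same starting vector. The equality case of (13), together with (24), gives

$$\|y^k\|^2-\|y^{k+1}\|^2=2\langle g,z\rangle-\|Wz\|^2=\|z\|^2+2\langle r,z\rangle\ge(1-\varepsilon)\|z\|^2 .$$

The same identity with $r=0$ shows that the exact sweep decreases the squared norm by $\|z^*\|^2$. Both sweeps leave the component in $N(A^T)$ unchanged. In particular,

$$\|z^*\|^2\ge(1-\rho^2)\|P_{R(A)}y^k\|^2 .$$

By (23), $\|z^*\|\le(1+\varepsilon)\|z\|$. Since $(1-\varepsilon)/(1+\varepsilon)^2\ge1-3\varepsilon$, we obtain $\|P_{R(A)}y^{k+1}\|\le\rho_\varepsilon\|P_{R(A)}y^k\|$. This proves the first estimate in (27).

For the second we argue as in [13]. Since $Ax^\infty=P_{R(A)}b$, we have $x^\infty=Qx^\infty+FP_{R(A)}b$. Thus

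$$x^{k+1}-x^\infty=Q(x^k-x^\infty)-F\big(y^{k+1}-P_{N(A^T)}b\big).$$

Every row step adds a multiple of a row, so $x^k-x^\infty\in R(A^T)$ for all $k$. Taking norms and applying the relation recursively completes the proof. ∎

**Remark 4** *Theorem 3 also applies to the randomized extended algorithm of [16], since its column indices can be drawn in advance. Its $t$-th row step needs only one component of the current vector $y$. This component is obtained from the row used in that step, the coefficients $z$, and the vector stored at the beginning of the segment.*

## 5 Constrained column sweeps

Let the vectors $w_t$ be normalized columns of $A$, so that $\omega_t=\mu=1$, and put $g=W^Ty_0$. We now consider

$$z_t^*=\chi_t\big(\langle w_t,y^*_{t-1}\rangle\big),\qquad y_t^*=y_{t-1}^*-z_t^*w_t, \tag{28}$$

where the prescribed functions $\chi_t:\mathbb R\to\mathbb R$ are nondecreasing and 1-Lipschitz, and can be evaluated on request.

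An example is one sweep of coordinate minimization for $\frac12\|Ax-b\|^2+\sum_j\psi_j(x_j)$, with normalized columns and closed proper convex functions $\psi_j$. There $y_0=b-Ax$ and $\chi_j(a)=\operatorname{prox}_{\psi_j}(x_j+a)-x_j$. This includes nonnegativity constraints, box constraints and $\ell_1$ penalties.

We replace steps 2 and 3 of SS by the following. Compute $a=g-Lz^k$ in one pass. For $t=1,\dots,p$, set

$$z_t^{k+1}=\chi_t(a_t),\qquad d_t=z^{k+1}_t-z^k_t,$$

and, if $t<p$, update $a\leftarrow a-\tilde G_{J(t)}d$. The update uses only $d_1,\dots,d_t$, and property (C) still holds. In the test (21) we use the residual

$$r_t=\chi_t\big((g-Lz)_t\big)-z_t .$$

The errors need no longer have mean zero, so the proof of Theorem 2 does not apply. A direct variance estimate gives a weaker result. Up to logarithms, it needs $m^{1/3}$ generations per step, compared with order $m^{1/2}$ for unrolling when $n\le m$.

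**Theorem 5** *Under the above hypotheses, let $0<\varepsilon\le1/2$. A vector $z$ with $\|z-z^*\|\le\varepsilon\|z^*\|$ can be computed in storage $O(m+n)$, with an expected number of row generations*

$$O\big((m+p\,m^{1/3}\log^{2/3}m)\log(p/\varepsilon)\big).$$

**Proof.** We first note a stability property. Suppose that

$$z_t=\chi_t\big((g-Lz-\eta)_t\big)\quad\text{for all }t, \tag{29}$$

and put $e=z^*-z$. We have $z_t^*=\chi_t((g-Lz^*)_t)$, so the hypotheses on $\chi_t$ give $e_t^2\le e_t(\eta-Le)_t$. Hence (14) holds with $\mu=1$.

*One segment.* Consider a segment of length $p'\ge2$, and take $s=144\sqrt{p'}$. Define the seminorm

$$V(e)=\Big(\sum_{J\in\mathcal J}\|W_{J^-}e\|^2\Big)^{1/2}.$$

The iterate $z^{k+1}$ satisfies (29) with $\eta=(\tilde L-L)d$. Taking traces in (16) gives

$$\mathbb E\|\eta\|^2\le s^{-1}\,\mathbb EV(d)^2 . \tag{30}$$

At depth $l$ of the splitting there are at most $2^l$ intervals $J^-$. They are disjoint, and each has length at most $2^{h-l-1}$. For $e=e^{k+1}$ we have two bounds,

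$$\|W_{J^-}e\|^2\le|J^-|\,\|E_{J^-}e\|^2,\qquad\|W_{J^-}e\|\le2\|\eta\|.$$

The second follows from (14), since $W_{J^-}e$ is a difference of two partial sums. As $\|e\|\le2\|\eta\|$, we obtain

$$V(e^{k+1})^2\le4\|\eta\|^2\sum_{l=0}^{h-1}\min\{2^{h-l-1},2^l\}\le16\sqrt{p'}\,\|\eta\|^2 . \tag{31}$$

Put $V_k=(\mathbb EV(e^k)^2)^{1/2}$. Since $d=e^k-e^{k+1}$, (30) and (31) give $V_{k+1}\le(V_k+V_{k+1})/3$, that is, $V_{k+1}\le V_k/2$. Summing the bound by interval lengths over all depths gives $V_0^2\le2p'\|z^*\|^2$. Consequently

$$\mathbb E\|e^{k+1}\|^2\le\frac4s(V_k+V_{k+1})^2\le\sqrt{p'}\,4^{-(k+1)}\|z^*\|^2 .$$

The Lipschitz property gives $\|r^k\|\le(1+\|L\|)\|e^k\|\le3p'\|e^k\|$, so (25) again implies (21). By Markov's inequality, the expected number of iterations is $O(\log(p'/\tau))$.

*The whole sequence.* Take $\tau=\varepsilon/(6p)$ and segments of length $\lceil(m/\lambda)^{2/3}\rceil$. By (10), each iteration uses $O(m)$ samples. There are at most $1+p(\lambda/m)^{2/3}$ segments, which gives the stated cost.

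As before, the concatenated residual satisfies (24). The vector $z+r$ satisfies (29) for the whole sequence, with $\eta=-Lr$. Since $\|L\|\le p$, we conclude that

$$\|z-z^*\|\le(2p+1)\|r\|\le\frac\varepsilon2\|z\|.$$

This implies $\|z\|\le2\|z^*\|$, and the assertion follows. ∎

**Final remarks and future work.** We have shown that prescribed linear column steps, with relaxation bounded away from 2, can be reproduced from rows with logarithmic overhead in the number of generations. The same holds with rows and columns exchanged. In particular, KE does not have to be replaced by a different iteration when the matrix is row-generated.

The results concern the reproduction of given iterates. They do not claim a better worst-case convergence rate for (1) than that of variance-reduced methods. They require that rows can be requested out of order, and they do not cover greedy column selection. We have made no numerical experiments, and the constants and logarithmic factors in (22) would have to be reduced before a practical gain could be claimed. The main theoretical question left open is whether the factor $m^{1/3}$ in Theorem 5 can be removed.
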